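\documentclass[a4paper]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage{hyperref}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\trace}{\mathbf{Tr}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]

\title{Volumetric Spanners: \\ a Short Proof by Insertion and Deletion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A volumetric spanner of a set is a subset that expresses every point of the set with coefficients of Euclidean norm at most one. Hazan, Karnin and Meka proved that every compact set in $\reals^d$ has a volumetric spanner of size at most $12d$, and that for a set of $n$ points one can be found in time $O(n^{3.5}+dn^3+d^5)$.

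We give a short, self-contained proof of both statements, with size $3d$ and time $O(dn^3)$. The construction inserts any point that is not yet covered and deletes any point of low leverage, in any order. Its analysis is a single inequality for a determinant penalized by the number of points.
\end{abstract}

\section{Introduction}

A learner who observes noisy values of a linear function has to decide where to measure it. Ideally a few well chosen actions suffice to predict the value of every other action, with no increase in variance. Awerbuch and Kleinberg \cite{AK08} explored with {\it barycentric spanners}, which consist of $d$ actions but may inflate the variance by a factor of $d$. Hazan, Karnin and Meka \cite{HKM13} introduced {\it volumetric spanners}, which lose nothing in variance. They showed that $O(d)$ actions are still enough, and applied the notion to bandit linear optimization.

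In this paper we give a simpler proof of their main theorem, including its algorithmic part.

\subsection{Volumetric Ellipsoids and Spanners}

A finite set or multiset $S \subseteq \reals^d$ defines the ellipsoid
$$ \mE(S) = \Big\{ \sum_{v \in S} \alpha_v v \;:\; \sum_{v \in S} \alpha_v^2 \leq 1 \Big\}. $$

\begin{definition}[\cite{HKM13}]
If $S \subseteq \K \subseteq \mE(S)$, then $S$ is called a \emph{volumetric spanner} for $\K$, and $\mE(S)$ a \emph{volumetric ellipsoid} of order $|S|$.
\end{definition}

The following statement contains Theorem 1.1 of \cite{HKM13}, which has compact $\K$, size $12d$ and time $O(n^{3.5}+dn^3+d^5)$. Time is measured in arithmetic operations and comparisons.

\begin{theorem}\label{thm:main}
Every bounded set $\K \subseteq \reals^d$ has a volumetric spanner of size at most $3d$. If $\K$ consists of $n$ points, such a spanner can be found deterministically in time $O(dn^2\min\{n,d\})$, and in particular in time $O(dn^3)$.
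\end{theorem}

\subsection{Earlier Proofs}

The proof in \cite{HKM13} puts $\K$ in John's position, takes a decomposition of the identity over the contact points, sparsifies it by the theorem of Batson, Spielman and Srivastava \cite{BSS12}, and rounds the weights.

The simplest earlier proofs known to us fix a size $k$ and increase $\det \sum_{v \in S} vv^\top$ over $k$-subsets by swaps, as in Fedorov's exchange method \cite{Fed72}. Mikhalev and Oseledets \cite[Theorem 4.2]{MO18} show that at a local optimum each remaining point has coefficients of squared norm at most $d/(k-d+1)$; see also \cite{MSTX19}. This is already a short proof of existence, with $k=2d-1$. Bhaskara, Mahabadi and Vakilian \cite{BMV23} obtain an efficient construction of size $3d$ in four steps:
\begin{enumerate}
\item a formula for the effect of a swap, derived from the Sherman--Morrison identity;
\item an average of this formula over swaps, showing that an approximate local optimum is a spanner;
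\item a separate greedy algorithm for the starting set, whose volume is controlled by a theorem of \c{C}ivril and Magdon-Ismail \cite{CM09};
\item the Cauchy--Binet formula, which carries that guarantee from $d$-subsets to $k$-subsets and so bounds the number of swaps.
\end{enumerate}
Osinsky and Kozyrev \cite{OK26} streamline the first step by performing a swap as a best addition followed by a best removal, and keep versions of the other three. Fampa and Lee \cite[Proposition 14]{FL26} do without the greedy start, but their bound on the number of swaps depends on the bit length of the input.

Our proof uses none of the four steps. We do not fix the size of $S$. Instead we charge a constant factor for each point, and insert and delete points independently of one another. The stopping rule then says outright that $S$ is a spanner, so there are no swaps to analyze. Moreover, the whole of a finite set $\K$ becomes a legal starting set. It has the largest determinant of all, so there is no initialization to design or to analyze. The gain is in simplicity: for large $n$ the exchange algorithms are faster than ours, for instance $O(nd^2\log d)$ by \cite[Theorem 1]{OK26}.

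Several ingredients are borrowed. The identities of Section \ref{sec:prelims} are standard, and the determinant measures progress in \cite{AK08} and in all the exchange methods above. Designs of temporarily varying size occur in Mitchell's DETMAX heuristic \cite{Mit74}, and deletion from the full set is a known method of subset selection (see \cite{AB13}). Repairing violations of two thresholds while a potential increases is the usual construction of the edge degree constrained subgraphs of Bernstein and Stein \cite{BS15,AB19}. What we add is the penalized determinant and the proof it yields, which we have not seen elsewhere.

\subsection{Structure of the paper}

Section \ref{sec:prelims} verifies the three facts from linear algebra that we use. Section \ref{sec:existence} proves Theorem \ref{thm:main}. No cited result is used in either section.

\section{Preliminaries}\label{sec:prelims}

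For a finite set or multiset $S \subseteq \reals^d$ let $A_S = \sum_{v \in S} vv^\top$. This matrix is positive semi-definite, and $\det A_S > 0$ exactly when $S$ spans $\reals^d$. In that case we write $\|x\|_S^2 = x^\top A_S^{-1} x$, a quantity known as the \emph{leverage} of $x$.

\begin{lemma}[standard]\label{lem:facts}
Let $S$ span $\reals^d$ and let $x \in \reals^d$. Then:
\begin{itemize}
\item[(a)] if $\|x\|_S \leq 1$ then $x \in \mE(S)$;
\item[(b)] $\sum_{v \in S} \|v\|_S^2 = d$;
\item[(c)] $\det(A_S \pm xx^\top) = (1 \pm \|x\|_S^2) \det A_S$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The coefficients $\alpha_v = v^\top A_S^{-1} x$ satisfy $\sum_v \alpha_v v = x$ and $\sum_v \alpha_v^2 = \|x\|_S^2$.
(b) The sum equals $\trace(A_S^{-1} A_S)$.
(c) The matrix $A_S^{-1} xx^\top$ has rank at most one and trace $\|x\|_S^2$, so $\det(I_d \pm A_S^{-1} xx^\top) = 1 \pm \|x\|_S^2$.
\end{proof}

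\section{Existence and Construction of Volumetric Spanners}\label{sec:existence}

Both parts of Theorem \ref{thm:main} come from Algorithm \ref{alg:main}.

\begin{algorithm}[h!]
\caption{Insertion and deletion}\label{alg:main}
\begin{algorithmic}[1]
\STATE Input: a set $\K \subseteq \reals^d$ and a finite subset $S \subseteq \K$ that spans $\reals^d$.
\WHILE{one of the following moves is possible}
\STATE either \emph{insert} into $S$ a point $x \in \K \setminus S$ with $\|x\|_S^2 > 1$,
\STATE or \emph{delete} from $S$ a point $v \in S$ with $\|v\|_S^2 < 1/3$.
\ENDWHILE
\RETURN $S$.
\end{algorithmic}
\end{algorithm}

We follow its progress with the penalized determinant
$$ \Phi(S) = \frac{(\det A_S)^2}{3^{|S|}} . $$

\begin{lemma}\label{lem:gain}
Every move multiplies $\Phi(S)$ by more than $4/3$. In particular, $S$ continues to span $\reals^d$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:facts}(c), an insertion multiplies $\Phi$ by $\frac13 (1+\|x\|_S^2)^2 > \frac43$, and a deletion multiplies it by $3(1-\|v\|_S^2)^2 > \frac43$.
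\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Suppose first that $\K$ spans $\reals^d$, and run Algorithm \ref{alg:main} from any finite spanning subset.

\emph{Existence.} Let $R$ bound the Euclidean norm on $\K$. Each eigenvalue of $A_S$ is at most $\trace(A_S) \leq R^2|S|$, so
$$ \Phi(S) \;\leq\; \sup_{m \geq 1} \frac{(R^2 m)^{2d}}{3^m} \;<\; \infty . $$
By Lemma \ref{lem:gain} the algorithm therefore stops. No insertion is then possible, so $\mE(S)$ contains $\K \setminus S$ by Lemma \ref{lem:facts}(a), and it trivially contains $S$. No deletion is possible either, so $|S|/3 \leq d$ by Lemma \ref{lem:facts}(b).

\emph{Running time.} If $|\K| = n$, start from $S = \K$. By Lemma \ref{lem:facts}(c), adding points never decreases the determinant, so $\det A_S \leq \det A_\K$ throughout. After $t$ moves,
$$ (4/3)^t \, \Phi(\K) \;\leq\; \Phi(S) \;\leq\; (\det A_\K)^2 \;=\; 3^n \, \Phi(\K) . $$
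Since $(4/3)^4 > 3$, there are fewer than $4n$ moves. To find a move, or to see that none is left, compute $A_S$, its inverse and all $n$ leverages from scratch. As $d \leq n$, this takes time $O(nd^2)$, for a total of $O(n^2d^2)$.

Finally, let the span of $\K$ have dimension $r < d$. If $r = 0$, take $S = \K$. Otherwise project onto $r$ coordinates that determine the vectors of the span. This preserves linear relations in both directions, and hence spanners, so the above applies in $\reals^r$. For $n$ points, Gaussian elimination finds such coordinates in time $O(ndr)$. The total time is $O(ndr + n^2r^2)$, which is within the stated bound because $r \leq \min\{n,d\}$.
\end{proof}

\paragraph{Discussion:} The deletion threshold is below $1/2$ only so that every move gains a fixed factor. If existence is all that is wanted, the same idea recovers the known bound $2d-1$ for a compact set $\K$ spanning $\reals^d$. Maximize $2^{-|S|} \det A_S$ over all finite multisets of points of $\K$. For each size $m$ a maximum exists by compactness and is at most $2^{-m}(R^2m)^d$, which tends to zero. Hence an overall maximum exists, and it is positive. Let $S$ be a maximizer of least size, and apply Lemma \ref{lem:facts}. Adding a point cannot increase the objective, so $\|x\|_S \leq 1$ for all $x \in \K$, and $S$ is a spanner. Removing a point strictly decreases it, so $\|v\|_S^2 > 1/2$ for all $v \in S$, and $|S| < 2d$.

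\end{document}
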